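\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}_{\mathcal{E}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random Projection for Robust Federated Learning:\\
An Elementary Proof of the Convergence Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
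Projected Dimensionality Reduction (PDR), due to Zuo, Li, Fan, Hu and Xu,
computes the weights of a Byzantine-robust aggregator from random projections
of the client gradients. Its convergence analysis quotes the subspace embedding
theorem as a black box. We give a short, self-contained proof of both the
non-convex and the strongly convex guarantee. It uses the inequalities of
Markov, Jensen and Cauchy--Schwarz, and needs no net, truncation, concentration
theorem or Gaussian comparison. Expectations are conditional on an event of
probability at least $1-\delta$, as in the original proof, and we justify this
conditioning without loss. All the original error bounds are recovered. For
Gaussian, Rademacher and standard Achlioptas matrices, the constant $18$ in the
projection dimension improves to $15$. For entries of kurtosis at most $K\ge3$
it is $5K$, and an example shows that linear growth in $K$, which the original
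statement omits, is necessary.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server trains a model from gradients reported by
$M$ clients. Byzantine clients may report anything, so the server replaces the
average by a robust rule such as Krum \cite{krum} or the geometric median
\cite{gm}. These rules compare distances between reports, which is expensive
when the model dimension $p$ is large.

Random projection reduces this cost. The PDR method of Zuo et al.\ \cite{zuo}
computes the aggregation weights in $\R^k$ and applies them to the original
vectors. Their two main theorems say that, for $k$ of order
$\epsilon^{-2}(M+\ln(T/\delta))$, the Byzantine error term over $T$ rounds
grows only by the factor $\frac{1+\epsilon}{1-\epsilon}$. Projections also
appear in other robust methods, with zeroth-order updates \cite{egger} or a
trusted reference gradient \cite{shestakov}.

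The difficult step is to control the projection on the whole span of the
reports. In \cite{zuo} this is done by citing the two-sided subspace embedding
theorem. Its usual proof combines a sub-exponential tail bound, a net and an
approximation argument \cite{vershynin,woodruff}. The explicit constant $18$ in
\cite{zuo} is what one obtains for Gaussian matrices from Gaussian comparison
and concentration \cite{ds}. One-sided bounds under moment assumptions have
been proved by barrier potentials \cite{sv,yaskov}, by empirical process theory
\cite{km}, and by a comparison principle resting on Stahl's theorem
\cite{tropp}. Closest to our argument is that of Oliveira \cite{oliveira}, who
smooths the test vector with Gaussian noise, following Audibert and Catoni
\cite{ac}. Smoothing creates a trace term. To control it he truncates the rows,
bounds the resulting bias, and applies Bennett's inequality on a second event.
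His constant, $49K$ in the arXiv version, is too large to recover the theorems
of \cite{zuo}.

In this paper we keep the Gaussian smoothing, but place the trace term inside
the exponential moment, where it cancels row by row. We do this with Catoni's
function $\ln(1+a+a^2/2)$ \cite{catoni}. The resulting lower bound is the only
uniform estimate that PDR needs, because the upper bound enters only in
expectation. Cama\~no et al.\ \cite{osi} developed this principle, that
injectivity and isotropy can replace an embedding, for randomized linear
algebra.

The contributions are the following.
\begin{itemize}
\item \textbf{An elementary projection lemma.} Lemma~\ref{lm:inj} replaces the
embedding theorem. Its only tail estimate is one use of Markov's inequality.
\item \textbf{A complete convergence proof.} We choose the good event so that
conditioning on it does not bias the mini-batches (Lemma~\ref{lm:err}). Each
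theorem then takes a few lines of standard inexact gradient descent; see
\cite{gaucher} for this view of Byzantine robustness.
\item \textbf{A precise statement.} Read literally, the theorems of \cite{zuo}
include cases in which they are false. Remark~\ref{rm:scope} explains our
reading, and Appendix~\ref{app:ex} gives the counterexamples.
\end{itemize}

\textbf{Notation:} Norms and inner products are Euclidean. For an event $\cE$
we write $\EE=\E[\,\cdot\mid\cE]$.

\section{Methodology}

We recall the setting and the algorithm of \cite{zuo}, and state the projection
lemma.

\subsection{Problem Setup}

\textbf{FL optimization problem:} Client $m\in\{1,\dots,M\}$ holds $S_m$
samples, with differentiable average loss $F_m:\R^p\to\R$. The objective is
$F=\sum_m S_mF_m/\sum_m S_m$.

\textbf{Byzantine attacks:} Let $\cH$ be the set of honest clients. The others
hold a fraction $b<1/2$ of the data. In round $t$, client $m\in\cH$ sends
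$g_m^t=\nabla F_m(w^t,\xi_m^t)$, where the mini-batches $\xi_m^t$ are
independent across clients and rounds. The other messages $g_m^t\in\R^p$ are
arbitrary measurable functions of the earlier rounds, the current honest
messages and independent private coins.

\textbf{Robust aggregator:} For vectors $g_1,\dots,g_M$, let
$\bar g=\sum_{m\in\cH}S_mg_m/\sum_{m\in\cH}S_m$ be the honest mean. We use the
definition in \cite{zuo}, which adapts \cite{karimireddy,gorbunov} and asks for
no independence between the inputs.

\begin{definition}[$(b,c)$-Robust Aggregator]\label{def:agg}
A rule $\mathrm{RAgg}$ is $(b,c)$-robust if, for all random vectors
$g_1,\dots,g_M$,
\[
\E\norm{\mathrm{RAgg}(g_1,\dots,g_M)-\bar g}^2
\le cb\max_{i,j\in\cH}\E\norm{g_i-g_j}^2 .
\]
\end{definition}

\subsection{Algorithm}

Fix $K\ge3$. A \emph{projection matrix} is a random $P\in\R^{k\times p}$ whose
entries are independent, with mean $0$, variance $1/k$ and fourth moment at
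most $K/k^2$. Expanding the powers shows that each row $x_i$ of $\sqrt k\,P$
satisfies
\begin{equation}\label{eq:mom}
\E\ip{x_i}{\theta}^2=\norm\theta^2,\qquad
\E\ip{x_i}{\theta}^4\le K\sum_j\theta_j^4+3\sum_{j\ne l}\theta_j^2\theta_l^2
\le K\norm\theta^4 .
\end{equation}

\begin{lemma}[Subspace Injection]\label{lm:inj}
Let $\cV\subseteq\R^p$ be a fixed subspace of dimension $d$, and let
$\epsilon,\beta\in(0,1)$. If
\[
k\ge\frac{5K}{\epsilon^2}\Big(d+2+2\ln\frac1\beta\Big),
\]
then with probability at least $1-\beta$ we have
$\norm{Pv}^2\ge(1-\epsilon)\norm v^2$ for all $v\in\cV$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:inj}.
\end{proof}

\begin{remark}[Admissible Matrices]\label{rm:K}
Every sub-Gaussian law allowed in \cite{zuo} has a finite $K$. Gaussian and
Rademacher entries have $K=3$. So does every law whose sub-Gaussian variance
proxy equals its variance, as one sees from the $\lambda^4$ coefficient of
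$\E\cosh(\lambda P_{ij})$. Sparse entries, equal to $\pm\sqrt{s/k}$ with
probability $1/(2s)$ each and to $0$ otherwise, have $K=\max\{3,s\}$. The
matrices of Achlioptas \cite{achlioptas} are the cases $s=1$ and $s=3$.
\end{remark}

PDR starts from a fixed $w^0$ and uses deterministic step sizes $\eta^t>0$.
Once the messages of round $t$ have arrived, the server draws a fresh,
independent projection matrix $P^t$. The aggregator returns nonnegative weights
with sum $1$ such that
$\mathrm{RAgg}(P^tg_1^t,\dots,P^tg_M^t)=\sum_m\tilde\alpha_m^tP^tg_m^t$. The
update is
\[
g^t=\sum_m\tilde\alpha_m^tg_m^t,\qquad w^{t+1}=w^t-\eta^tg^t .
\]

\section{Theoretical Results}

\subsection{Assumptions}

These are the assumptions of \cite{zuo}. There the first two are imposed on
each sample loss, which implies them for $F$.

\begin{assumption}[Smoothness]\label{as:L}
$F(w')\le F(w)+\ip{\nabla F(w)}{w'-w}+\frac L2\norm{w'-w}^2$ for all $w,w'$.
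\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:mu}
$F(w')\ge F(w)+\ip{\nabla F(w)}{w'-w}+\frac\mu2\norm{w'-w}^2$ for all $w,w'$,
where $\mu>0$.
\end{assumption}

\begin{assumption}[Honest Gradients]\label{as:g}
For all $w$ and all $m\in\cH$,
\begin{gather*}
\E\nabla F_m(w,\xi_m)=\nabla F_m(w),\qquad
\E\norm{\nabla F_m(w,\xi_m)-\nabla F_m(w)}^2\le\sigma^2,\\
\norm{\nabla F_m(w)-\nabla F(w)}^2\le\kappa^2 .
\end{gather*}
\end{assumption}

\subsection{Convergence Analysis}

Fix $T\ge1$ and $\epsilon,\delta\in(0,1)$. Our condition on the projection
dimension is
\begin{equation}\label{eq:k}
k\ge\frac{5K}{\epsilon^2}\Big(M+2\ln\frac{2T}{\delta}\Big).
\end{equation}
The condition in \cite{zuo} has $18$ in place of $5K$, so it implies
\eqref{eq:k} whenever $K\le3.6$. The error floor is the same as there:
\[
\Phi=4cb\,\frac{1+\epsilon}{1-\epsilon}\,(\sigma^2+2\kappa^2)
+2(\sigma^2+\kappa^2).
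\]

\begin{lemma}\label{lm:err}
Under Assumption~\ref{as:g} and \eqref{eq:k}, there is an event $\cE$ such that
\[
\EE\norm{g^t-\nabla F(w^t)}^2\le\Phi\qquad(0\le t<T).
\]
It has probability at least $1-\delta$ over the server's randomness, even
conditionally on all the randomness of the clients.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:err}.
\end{proof}

\begin{theorem}\label{thm:smooth}
Suppose that Assumptions~\ref{as:L} and~\ref{as:g} and condition \eqref{eq:k}
hold, and that $\eta^t\le1/L$. Then, for the event $\cE$ of
Lemma~\ref{lm:err}, which has probability at least $1-\delta$,
\[
\frac{1}{\sum_{t=0}^{T-1}\eta^t}\sum_{t=0}^{T-1}\eta^t\,
\EE\norm{\nabla F(w^t)}^2
\le\frac{2\,\EE[F(w^0)-F(w^T)]}{\sum_{t=0}^{T-1}\eta^t}+\Phi .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\begin{theorem}\label{thm:convex}
Suppose in addition that Assumption~\ref{as:mu} holds, and let $w^*$ minimize
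$F$. Then, for $0\le t<T$,
\begin{equation}\label{eq:rec}
\EE\norm{w^{t+1}-w^*}^2\le\Big(1-\frac{\eta^t\mu}2\Big)\EE\norm{w^t-w^*}^2
+\frac{2\eta^t}{\mu}\,\Phi .
\end{equation}
For $\eta^t=\frac{2}{\mu(t+\gamma)}$ with $\gamma=4L/\mu$,
\[
\EE\norm{w^T-w^*}^2\le\frac{\gamma-1}{T+\gamma-1}\norm{w^0-w^*}^2
+\frac{4}{\mu^2}\,\Phi .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}[Relation to the Original Statements]\label{rm:scope}
Theorem~\ref{thm:smooth} is the non-convex bound of \cite{zuo}, with $F(w^T)$
under the expectation as in the last line of their proof.
Theorem~\ref{thm:convex} implies their strongly convex bounds, which require
$\eta^t\le1/(2L)$, have an extra term $2(\eta^t)^2\Phi$ in \eqref{eq:rec}, and
end with $8\Phi/\mu^2$. Three points need to be made explicit, and
Appendix~\ref{app:ex} gives an example for each.
\begin{itemize}
\item \textbf{Entry distribution.} The constant $18$ is asserted in \cite{zuo}
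for all sub-Gaussian entries of variance $1/k$. No absolute constant works for
that whole class, since $k$ must grow linearly in $K$.
\item \textbf{Meaning of the expectation.} The proofs in \cite{zuo} condition
on the event that every projection succeeds, and we also condition on a success
event. Both events depend on the messages as well as the matrices, and ours
uses one auxiliary coin per round. If one instead freezes the matrices and
averages over everything else, the bounds are false for Rademacher and sparse
matrices.
\item \textbf{Fresh matrices.} The messages of round $t$ must be sent before
$P^t$ is known.
\end{itemize}
\end{remark}

\section{Conclusion}

Both guarantees for PDR follow from a one-sided projection bound, and that
bound follows from Markov's and Jensen's inequalities. Two limitations remain.
First, for $K>3.6$ our constant exceeds $18$. It is $40$ for the sparsity $s=8$
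in the experiments of \cite{zuo}, and we do not determine the largest $K$ for
which $18$ suffices. Second, our counterexample with frozen matrices uses
discrete entries, and we make no claim about that variant for Gaussian entries.

\begin{thebibliography}{99}\small

\bibitem{achlioptas} D.~Achlioptas. Database-friendly random projections:
Johnson--Lindenstrauss with binary coins. \emph{J. Comput. Syst. Sci.} 66,
2003.

\bibitem{ac} J.-Y.~Audibert and O.~Catoni. Robust linear least squares
regression. \emph{Ann. Statist.} 39, 2011.

\bibitem{krum} P.~Blanchard, E.~M.~El~Mhamdi, R.~Guerraoui and J.~Stainer.
Machine learning with adversaries: Byzantine tolerant gradient descent.
\emph{NeurIPS}, 2017.

\bibitem{osi} C.~Cama\~no, E.~N.~Epperly, R.~A.~Meyer and J.~A.~Tropp. Faster
linear algebra algorithms with structured random matrices. arXiv:2508.21189,
2025.

\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical
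variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
48, 2012.

\bibitem{gm} Y.~Chen, L.~Su and J.~Xu. Distributed statistical machine learning
in adversarial settings: Byzantine gradient descent. \emph{Proc. ACM Meas.
Anal. Comput. Syst.} 1, 2017.

\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach
Spaces}, vol.~I, 2001.

\bibitem{egger} M.~Egger, M.~Bakshi and R.~Bitar. Byzantine-resilient
zero-order optimization for communication-efficient heterogeneous federated
learning. arXiv:2502.00193, 2025.

\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. From inexact
gradients to Byzantine robustness: acceleration and optimization under
similarity. arXiv:2602.03329, 2026.

\bibitem{gorbunov} E.~Gorbunov, S.~Horv\'ath, P.~Richt\'arik and G.~Gidel.
Variance reduction is an antidote to Byzantines. \emph{ICLR}, 2023.

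\bibitem{karimireddy} S.~P.~Karimireddy, L.~He and M.~Jaggi. Byzantine-robust
learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.

\bibitem{km} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular
value of a random matrix without concentration. \emph{Int. Math. Res. Not.},
2015.

\bibitem{oliveira} R.~I.~Oliveira. The lower tail of random quadratic forms
with applications to ordinary least squares. \emph{Probab. Theory Related
Fields} 166, 2016. See arXiv:1312.2903, Theorem~3.1.

\bibitem{shestakov} A.~Shestakov, V.~Aletov and A.~Beznosikov. On
Johnson--Lindenstrauss transforms for Byzantine-robust optimization.
arXiv:2610.27989, 2026.

\bibitem{sv} N.~Srivastava and R.~Vershynin. Covariance estimation for
distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 2013.

\bibitem{tropp} J.~A.~Tropp. Comparison theorems for the minimum eigenvalue of
a random positive-semidefinite matrix. \emph{Commun. Amer. Math. Soc.} 6,
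844--895, 2026.

\bibitem{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis
of random matrices. In \emph{Compressed Sensing}, Cambridge University Press,
2012.

\bibitem{woodruff} D.~P.~Woodruff. Sketching as a tool for numerical linear
algebra. \emph{Found. Trends Theor. Comput. Sci.} 10, 2014.

\bibitem{yaskov} P.~Yaskov. Lower bounds on the smallest eigenvalue of a sample
covariance matrix. \emph{Electron. Commun. Probab.} 19, no.~83, 2014.

\bibitem{zuo} S.~Zuo, J.~Li, R.~Fan, H.~Hu and J.~Xu. Dimensionality reduction
for robust federated learning: a theoretical analysis and convergence
guarantee. arXiv:2605.28335, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm:inj}}\label{app:inj}

Let $q(a)=1+a+a^2/2$ and $\psi=\ln q$. On $[0,\infty)$ the function $\psi$ is
concave with slope at most $1$, because $\psi'(0)=1$ and
$\psi''=(1-q)/q^2\le0$. For $a,y\ge0$ we have $q(a)\ge1$ and
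$q(a)q(-a)=1+a^4/4\ge1$, so
\begin{equation}\label{eq:q}
e^{\psi(y)-\psi(a)}=\frac1{q(a)}+\frac{y+y^2/2}{q(a)}
\le1-a+\frac{a^2}2+y+\frac{y^2}2 .
\end{equation}

Put $r=\epsilon/(5K)$ and $\tau=r/(d+2)$. Let $z$ be a centered Gaussian vector
in $\cV$ with covariance $\tau I_{\cV}$, independent of $P$, and let $\E_z$
average over $z$ alone. Then $\E_z\norm z^2=\tau d$ and
$\E_z\norm z^4=\tau^2d(d+2)\le r^2$. Set $y_i=\E_z\ip{x_i}{z}^2$, a function of
the row $x_i$. By \eqref{eq:mom} and Jensen's inequality, $\E y_i=\tau d$ and
$\E y_i^2\le Kr^2$. For $\theta\in\cV$ define
\[
h(\theta)=\tau d-\norm\theta^2+\frac K2\big(r^2+\norm\theta^4\big),\qquad
Z(\theta)=\sum_{i=1}^k\Big[\psi(y_i)-\psi\big(\ip{x_i}\theta^2\big)
-h(\theta)\Big].
\]
By \eqref{eq:q} and \eqref{eq:mom}, the exponential of each summand has mean at
most $(1+h(\theta))e^{-h(\theta)}\le1$. The rows are independent, so
$\E e^{Z(\theta)}\le1$. By Fubini's theorem and Markov's inequality, with
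probability at least $1-\beta$ the matrix $P$ satisfies
$\E_ze^{Z(z)}\le1/\beta$.

Fix such a $P$ and any $v\in\cV$ with $\norm v^2=r$. Translating the Gaussian
density by $v$ and applying Jensen's inequality gives
\[
\frac1\beta\ge\E_ze^{Z(z)}
=\E_z\exp\Big(Z(v+z)-\frac{\ip vz}\tau-\frac r{2\tau}\Big)
\ge\exp\Big(\E_zZ(v+z)-\frac{d+2}2\Big).
\]
By the hypothesis on $k$, therefore,
\begin{equation}\label{eq:up}
\E_zZ(v+z)\le\frac{d+2}2+\ln\frac1\beta\le\frac{k\epsilon^2}{10K}
=\frac{kr\epsilon}2 .
\end{equation}

We now bound the same quantity from below. Concavity and the slope bound give
\[
\E_z\psi\big(\ip{x_i}{v+z}^2\big)\le\psi\big(y_i+\ip{x_i}v^2\big)
\le\psi(y_i)+\ip{x_i}v^2 ,
\]
so the terms $\psi(y_i)$ cancel. Also
$\E_z\norm{v+z}^4=r^2+2r\tau(d+2)+\E_z\norm z^4\le4r^2$, so
$\E_zh(v+z)\le-r+\frac52Kr^2=-r(1-\epsilon/2)$. Hence
\[
\E_zZ(v+z)\ge kr(1-\epsilon/2)-k\norm{Pv}^2 .
\]
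Comparison with \eqref{eq:up} yields $\norm{Pv}^2\ge(1-\epsilon)r$. The claim
for all $v\in\cV$ follows by scaling. \qed

\section{Proof of Lemma~\ref{lm:err}}\label{app:err}

\textbf{The event.} Add to the server's randomness in round $t$ an independent
uniform variable $U_t\in[0,1]$, used only in the analysis. Let $\cF_t$ be
generated by all the randomness of the clients, together with that of the
server in rounds before $t$. The messages of round $t$ are $\cF_t$-measurable,
and $P^t$ is independent of $\cF_t$.

Let $\cV_t$ be the span of the differences of these $M$ messages. It has
dimension at most $M-1$. It contains $g^t-\bar g^t$, since both vectors are
combinations of the messages with weights summing to $1$. Let $A_t$ be the
event that $\norm{P^tv}^2\ge(1-\epsilon)\norm v^2$ on $\cV_t$, and put
$\beta=5\delta/(6T)$. Since $(5/3)^2>e$, we have
$M+1+2\ln(1/\beta)\le M+2\ln(2T/\delta)$. Lemma~\ref{lm:inj} therefore gives
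$\pi_t:=\PP(A_t\mid\cF_t)\ge1-\beta$. As in rejection sampling, discard the
excess probability:
\[
\cE_t=A_t\cap\{U_t\le(1-\beta)/\pi_t\},\qquad
\cE=\cE_0\cap\dots\cap\cE_{T-1}.
\]
Then $\cE_t\in\cF_{t+1}$ and $\PP(\cE_t\mid\cF_t)=1-\beta$ exactly. Hence
$\PP(\cE\mid\cF_0)=(1-\beta)^T\ge1-\delta$, and for every $t$,
\begin{equation}\label{eq:ind}
\cE_t\cap\dots\cap\cE_{T-1}\ \text{ is independent of }\cF_t .
\end{equation}

\textbf{Second moments given $\cE$.} By \eqref{eq:ind}, conditioning an
$\cF_t$-measurable variable on $\cE$ is the same as conditioning it on
$\cE_0\cap\dots\cap\cE_{t-1}$. This event and $w^t$ are jointly independent of
the mini-batches of round $t$. So, given $\cE$ and $w^t$, the honest noises
$g_m^t-\nabla F_m(w^t)$ are still independent and centered, with second moment
at most $\sigma^2$. Assumption~\ref{as:g} and convexity of $\norm\cdot^2$ give
\begin{equation}\label{eq:hon}
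\EE\norm{g_i^t-g_j^t}^2\le2\sigma^2+4\kappa^2\quad(i,j\in\cH),\qquad
\EE\norm{\bar g^t-\nabla F(w^t)}^2\le\sigma^2+\kappa^2 .
\end{equation}

For a fixed unit vector $u$, \eqref{eq:mom} and \eqref{eq:k} show that
$\norm{P^tu}^2$ has mean $1$ and variance at most
$K/k\le\epsilon^2/6\le\epsilon^2(1-\beta)$. By Cauchy--Schwarz, every
$\cF_t$-measurable vector $u$ thus satisfies
\[
\E\big[(\norm{P^tu}^2-\norm u^2)\mathbf 1_{\cE_t}\bigm|\cF_t\big]
\le\epsilon(1-\beta)\norm u^2
=\epsilon\,\E\big[\norm u^2\mathbf 1_{\cE_t}\bigm|\cF_t\big].
\]
The events before $\cE_t$ lie in $\cF_t$, and the intersection of those after
it is independent of $\cF_{t+1}$. Hence
\begin{equation}\label{eq:iso}
\EE\norm{P^tu}^2\le(1+\epsilon)\,\EE\norm u^2 .
\end{equation}

\textbf{The error.} On the projected inputs, the aggregator outputs $P^tg^t$
and the honest mean is $P^t\bar g^t$. We use in turn the inclusion
$\cE\subseteq A_t$, Definition~\ref{def:agg} under the law
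$\PP(\,\cdot\mid\cE)$, and \eqref{eq:iso} with \eqref{eq:hon}:
\begin{align*}
(1-\epsilon)\,\EE\norm{g^t-\bar g^t}^2
&\le\EE\norm{P^tg^t-P^t\bar g^t}^2\\
&\le cb\max_{i,j\in\cH}\EE\norm{P^t(g_i^t-g_j^t)}^2
\le cb(1+\epsilon)(2\sigma^2+4\kappa^2).
\end{align*}
This chain is the one in \cite{zuo}, with \eqref{eq:iso} replacing the uniform
upper bound. It also covers a randomized aggregator, whose fresh coins keep
their law and remain independent of its inputs given $\cE$, by \eqref{eq:ind}
at $t+1$. Finally,
\[
\EE\norm{g^t-\nabla F(w^t)}^2
\le2\,\EE\norm{g^t-\bar g^t}^2+2\,\EE\norm{\bar g^t-\nabla F(w^t)}^2\le\Phi .
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

For all $w,g$ and $0<\eta\le1/L$, Assumption~\ref{as:L} gives the standard
descent inequality, also used in \cite{zuo}:
\begin{equation}\label{eq:desc}
F(w-\eta g)-F(w)\le-\eta\ip{\nabla F(w)}g+\frac\eta2\norm g^2
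=\frac\eta2\norm{g-\nabla F(w)}^2-\frac\eta2\norm{\nabla F(w)}^2 .
\end{equation}
Summing along the trajectory,
\[
\sum_{t<T}\eta^t\norm{\nabla F(w^t)}^2\le2\big(F(w^0)-F(w^T)\big)
+\sum_{t<T}\eta^t\norm{g^t-\nabla F(w^t)}^2 .
\]
By Lemma~\ref{lm:err}, the last sum has mean at most $\Phi\sum_t\eta^t$ given
$\cE$. In particular $F(w^0)-F(w^T)$ is bounded below by an integrable
variable, so its conditional mean is well defined. Apply $\EE$ and divide by
$\sum_t\eta^t$. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Write $w=w^t$, $\eta=\eta^t$ and $\lambda=\eta\mu/2\le1/2$, and let
$\hat w=w-\eta\nabla F(w)$ be the exact gradient step. Taking $g=\nabla F(w)$
in \eqref{eq:desc} gives $\eta\norm{\nabla F(w)}^2\le2(F(w)-F(w^*))$. Expanding
the square and using Assumption~\ref{as:mu},
\begin{align*}
\norm{\hat w-w^*}^2
&\le(1-\eta\mu)\norm{w-w^*}^2-2\eta\big(F(w)-F(w^*)\big)
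+\eta^2\norm{\nabla F(w)}^2\\
&\le(1-\lambda)^2\norm{w-w^*}^2 .
\end{align*}
By convexity of $\norm\cdot^2$,
\[
\norm{w^{t+1}-w^*}^2
\le\frac{\norm{\hat w-w^*}^2}{1-\lambda}+\frac{\norm{w^{t+1}-\hat w}^2}\lambda
\le(1-\lambda)\norm{w-w^*}^2+\frac{2\eta}\mu\norm{g^t-\nabla F(w)}^2 .
\]
Applying $\EE$ and Lemma~\ref{lm:err} proves \eqref{eq:rec}. The stated step
sizes are at most $1/(2L)$. For them, with $D_t=\EE\norm{w^t-w^*}^2$, the
recurrence reads
\[
(t+\gamma)D_{t+1}\le(t+\gamma-1)D_t+4\Phi/\mu^2 .
\]
Sum over $t<T$ and divide by $T+\gamma-1\ge T$. \qed

\section{Examples for Remark~\ref{rm:scope}}\label{app:ex}

This appendix is not used in the proofs. Take three clients with equal data
sizes, of which client~$1$ is Byzantine. Let the aggregator return the
lowest-indexed input that belongs to a closest pair. Every pair contains an
honest input, so the output lies within $\frac32\norm{g_2-g_3}$ of $\bar g$.
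The rule is thus distance-based and robust, with $cb=9/4$.

Let every loss be $\norm w^2/2$, and take $w^0=0$, $T=1$ and $\eta^0=1/2$. Then
$\Phi=0$, and both convergence bounds assert that $\norm{w^1}^2$ has mean zero.
The honest clients send $0$. If client~$1$ sends $u\ne0$ and $P^0u=0$, then it
is selected and $w^1=-u/2\ne0$.

\begin{itemize}
\item \textbf{Entry distribution.} Use sparse entries with parameter $s=K$, and
let $u=e_1$. Then $\PP(P^0u=0)=(1-1/s)^k\ge1-k/s$. If $k<(1-\delta)K$, this
exceeds $\delta$, so the bounds fail on every event of probability at least
$1-\delta$.
\item \textbf{Meaning of the expectation.} Use Rademacher or sparse entries and
$p>3^k$, so that two columns of $P^0$ always coincide. Let $u=e_i-e_j$ for a
uniformly random pair $i\ne j$, independent of $P^0$. Then
$\E[\norm{w^1}^2\mid P^0]>0$ for every value of $P^0$.
\item \textbf{Fresh matrices.} If $p>k$, an attacker who knows $P^0$ can always
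choose $u\ne0$ in its kernel.
\end{itemize}

\end{document}
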